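# Norm convergence and sharp estimates for the method of subspace corrections without coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study successive subspace corrections for a bounded, symmetric, positive semidefinite form on a Hilbert space. The form need not be coercive modulo its null space. Finitely many subspaces are visited in a fixed order, with linear solvers that satisfy a uniform version of Keller's condition. If the subspaces and the null space sum to the whole space, we prove that the iterates converge in norm exactly when the problem has a solution.

For block Gauss–Seidel with $J\ge3$ blocks and identity diagonal blocks we determine the worst case. The norm of the error can grow by a factor of order $J\log J$, and no more. For an initial error of norm one, the worst squared energy error after $l$ sweeps has order $J^3/l$ for large $l$.

We deduce that cyclic block coordinate descent with the discrepancy principle regularizes linear ill-posed problems with arbitrary bounded blocks. We also obtain estimates, uniform in the mesh size and the number of levels, for a multigrid method with damped smoothing for Neumann problems with any bounded semidefinite coefficient.

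## 1. Introduction

Semidefinite problems often fail to be coercive even after the null space has been factored out, or have a coercivity constant too small to be useful. This happens for Neumann problems on domains with cusps, for unfitted discretizations, for degenerate diffusion, and for the normal equations of ill-posed problems. Our aim is to find out what successive subspace correction methods, such as Gauss–Seidel, multiplicative Schwarz and multigrid, do on such problems.

In finite dimensions, convergence goes back to Keller [11]; see also Frommer, Nabben and Szyld [7] and Park and Xu [20]. In Hilbert space, Lee, Wu, Xu and Zikatanov [15] extended the identity of [26] to semidefinite forms. They showed that the squared energy norm of one sweep is $1-1/K$, with an explicit $K$. They assume coercivity modulo the null space, both globally and on each subspace, and that the subspaces sum to the whole space. The error then decays geometrically, so the corrections are summable. Related hypotheses are used for convex problems by Lee and Park [14]. Without coercivity, $K$ may be infinite, and the identity does not prevent the iterates from drifting along directions of small energy.

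Most results that dispense with coercivity concern the energy seminorm, in which exact subspace corrections are cyclic projections. Halperin [9] proved their convergence, and Badea and Seifert [1] studied them as Ritt operators. Reich and Zalas [22] obtained the rate $o(l^{-1/2})$ for errors in the sum of the subspaces. See also Kindermann and Leitão [12] on Kaczmarz methods. For the sum of the $J$ squared local residuals, Swartworth et al. [23] proved an upper bound of order $J^3/l$, while the lower bound of Evron et al. [6] has order $J^2/l$.

Much less is known about the iterates themselves. Symmetrized sweeps can be handled by the spectral theorem, but ordinary sweeps cannot. For ill-posed problems, Rabanser, Neumann and Haltmeier [21] analyze the cyclic method for operators of tensor product form. Jin and Liu [10] treat general operators by randomizing the order.

The present theory has three new features.

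1. The iterates converge in norm, with no global or local coercivity of the form (Theorem 4.1). The regularization property follows (Theorem 4.3).
2. For exact solvers the bounds have the sharp orders $J\log J$ and $J^3/l$ (Theorem 5.1). The second lower bound closes the gap between [6] and [23] for large $l$.
3. Already for three exact solvers, there may be no equivalent Hilbert norm in which the sweep is nonexpansive (Theorem 5.1). Thus the usual argument, that the distance to a solution decreases, cannot prove Theorem 4.1.

The convergence proof rests on a resolvent estimate. It is a discrete counterpart of the fact that a sectorial form generates an analytic semigroup on the dual of its domain [24]. The passage from resolvents to powers is due to Lyubich [17] and Nagy and Zemánek [19], with a logarithmic constant due to Bakaev [2]. The energy upper bound adapts the numerical range argument of [1, 23] to inexact solvers. The lower bounds come from a converse construction: every matrix semigroup whose generator has numerical range in a certain sector is a scaling limit of block Gauss–Seidel.

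We write $\mathcal N(T)$ and $\mathcal R(T)$ for the null space and range of an operator. Real spaces are complexified in spectral arguments. The constants hidden in $\lesssim$, $\gtrsim$ and $\simeq$ are absolute, except in Section 6 and the appendix.

Section 2 describes the method, and Section 3 contains the operator estimates. Convergence is proved in Section 4 and sharpness in Section 5. Section 6 treats multigrid, and Section 7 gives concluding remarks. One multilevel estimate is deferred to the appendix.

## 2. Semidefinite problems and the method of subspace corrections

Let $V$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $a(\cdot,\cdot)$ be a bounded, symmetric, positive semidefinite bilinear form on $V$, with seminorm $|\cdot|_a$ and null space $\mathcal N$. Given $f\in V^*$ vanishing on $\mathcal N$, we seek $u\in V$ with

$$a(u,v)=\langle f,v\rangle\qquad\forall v\in V. \tag{2.1}$$

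Let $V_1,\dots,V_J$ be nonzero closed subspaces. The solver on $V_i$ is given by a bounded bilinear form $m_i$ on $V_i$, not necessarily symmetric. Our only standing assumption is a uniform version of the condition in [11].

**(S):** For each $i$ there is $\delta_i>0$ such that
$$\|v\|_i^2:=2m_i(v,v)-a(v,v)\ge\delta_i\|v\|^2\qquad\forall v\in V_i .$$

**Algorithm 2.1.** Choose $u^0\in V$. For $l=0,1,\dots$:

1. For $i=1,\dots,J$ in this order, find $c_i^l\in V_i$ with
$$m_i(c_i^l,v)=\langle f,v\rangle-a\Big(u^l+\sum_{j<i}c_j^l,\,v\Big)\qquad\forall v\in V_i .$$
2. Set $u^{l+1}=u^l+\sum_i c_i^l$.

The local problems are uniquely solvable by (S) and the Lax–Milgram lemma.

### 2.1. Relationship with the coercive case

The solvers of [15] are covered. There the corrections lie in the orthogonal complement of $V_i\cap\mathcal N$ in $V_i$, which we take as our $V_i$. This leaves $\sum_iV_i+\mathcal N$ unchanged. Their assumption (A1) makes $a$ coercive on this space. Their assumptions (A2a) and (A2b) say that the local operator $R_i$ satisfies
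$$\beta_i|v|_a^2\le|R_iv|_a^2\le\omega_i\,a(R_iv,v),\qquad \beta_i>0,\quad 0<\omega_i<2 .$$
Hence $R_i$ is invertible. The form $m_i(v,w)=a(R_i^{-1}v,w)$ gives $\|v\|_i^2\ge(2/\omega_i-1)|v|_a^2$, which implies (S). Exact solvers correspond to $m_i=a$ and $\|\cdot\|_i=|\cdot|_a$.

Assumption (S) can also be met without local coercivity. It always holds for $m_i=a+\tau(\cdot,\cdot)$ with $\tau>0$. It holds for the gradient step $m_i=\tau^{-1}(\cdot,\cdot)$ when $\tau$ times the norm of $a$ on $V_i$ is less than $2$.

### 2.2. The expanded system

As in [8, 20], we pass to the product space $X=V_1\times\dots\times V_J$. We give it the Hilbert norm $\|x\|_X^2=\sum_i\|x_i\|_i^2$. By (S), the map $\Phi x=\sum_ix_i$ is bounded from $X$ to $V$. Define operators $G,M$ on $X$ and a vector $b\in X$ by
$$(Gx,x')_X=a(\Phi x,\Phi x'),\qquad (Mx,x')_X=\sum_im_i(x_i,x_i')+\sum_{j<i}a(x_j,x_i'),$$
$$(b,x')_X=\langle f,\Phi x'\rangle-a(u^0,\Phi x').$$
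The choice of norm gives

$$M+M^*=I+G. \tag{2.2}$$

Thus $M$ is invertible, and
$$\mu:=\|M\|\ge\tfrac12 .$$
Our estimates depend on the problem only through $\mu$. For exact solvers every block of $M$ has norm at most one, so $\mu\le J$.

Let $x^l=\sum_{k<l}(c_1^k,\dots,c_J^k)$ be the accumulated corrections. Then

$$u^l=u^0+\Phi x^l,\qquad M(x^{l+1}-x^l)=b-Gx^l,\qquad x^0=0 . \tag{2.3}$$

Write $a(v,w)=(Bv,Bw)_Y$, where $B$ is a bounded operator into a Hilbert space $Y$ with norm $|\cdot|$. One may always take the square root of the operator of $a$. Put $F=B\Phi$, so that $G=F^*F$, and set
$$E=I-M^{-1}G\ \text{ on }X,\qquad W=I-FM^{-1}F^*\ \text{ on }Y .$$
These satisfy

$$FE=WF,\qquad EM^{-1}F^*=M^{-1}F^*W. \tag{2.4}$$

If $\langle f,v\rangle=(y,Bv)_Y$ for some $y\in Y$, the residuals $r^l=y-Bu^l$ obey

$$r^l=W^lr^0,\qquad x^{l+1}-x^l=M^{-1}F^*r^l . \tag{2.5}$$

When $u$ solves (2.1), we may take $y=Bu$, and then $|r^l|=|u-u^l|_a$.

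## 3. Estimates for the expanded system

We begin with the energy estimates.

**Lemma 3.1.** *For $y\in Y$ and $l\ge0$,*

$$|y|^2-|Wy|^2=\|M^{-1}F^*y\|_X^2,\qquad \Big\|\sum_{k<l}M^{-1}F^*W^k\Big\|\le\sqrt l, \tag{3.1}$$

$$\|W^l(I-W)\|\le\frac{5\mu}{l+1},\qquad \|W^lF\|^2\le\frac{10\mu^3}{l+1}. \tag{3.2}$$

*Proof.* Let $c=M^{-1}F^*y$. Then $(I-W)y=Fc$ and $(Fc,y)_Y=(c,Mc)_X$. By (2.2),
$$|y|^2-|Wy|^2=2\operatorname{Re}(c,Mc)_X-|Fc|^2=\|c\|_X^2 .$$
Telescoping and the Cauchy–Schwarz inequality give the second part of (3.1).

If $|y|=1$ and $\lambda=(Wy,y)_Y$, then
$$|1-\lambda|=|(c,Mc)_X|\le\mu(1-|Wy|^2)\le2\mu(1-|\lambda|).$$
Hence $|\lambda^l(1-\lambda)|\le2\mu/(l+1)$ on the numerical range of $W$. By Crouzeix and Palencia [4], the norm of a polynomial in a Hilbert space operator is at most $1+\sqrt2$ times its supremum on the numerical range. This proves the first part of (3.2).

Next,
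$$\|F^*W^ly\|_X^2\le\mu^2\big(|W^ly|^2-|W^{l+1}y|^2\big)\le2\mu^2|y|\,|W^l(I-W)y|\le\frac{10\mu^3}{l+1}|y|^2 .$$
Replacing $M$ by $M^*$ preserves (2.2) and replaces $W$ by $W^*$. Taking adjoints in the resulting inequality finishes the proof. $\square$

The norm of $X$ is not controlled by the energy. The next lemma gives access to it.

**Lemma 3.2.** *If $z\in\mathbb C\setminus\{1\}$ and $2\mu(1-|z|^2)\le|1-z|$, then $z-E$ is invertible and*
$$\|(z-E)^{-1}\|\le\frac{6\mu}{|z-1|}.$$

*Proof.* We have $z-E=(z-1)M^{-1}Z$, where $Z=M+G/(z-1)$. For a unit vector $x$, put $\zeta=(Zx,x)_X$ and $g=(Gx,x)_X\ge0$. By (2.2),
$$\operatorname{Re}\zeta=\frac12+g\Big(\frac12+\operatorname{Re}\frac1{z-1}\Big)=\frac12-\frac{g\,(1-|z|^2)}{2|z-1|^2}\ge\frac12-\frac1{4\mu}\,\frac g{|z-1|}.$$
The definition of $Z$ also gives $g/|z-1|\le|\zeta|+\mu$. Since $\mu\ge1/2$, we obtain $|\zeta|\ge\frac14-\frac12|\zeta|$, that is, $|\zeta|\ge1/6$. Both $Z$ and $Z^*$ are therefore bounded below by $1/6$. Thus $Z$ is invertible and $\|Z^{-1}\|\le6$. $\square$

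**Lemma 3.3.** *We have*

$$\sup_{l\ge0}\|E^l\|\lesssim\mu\log(2+\mu). \tag{3.3}$$

*Moreover, $X=\mathcal N(G)\oplus M^{-1}\big(\mathcal N(G)^\perp\big)$, and $E^l$ converges strongly to the projection $P$ onto the first summand along the second.*

*Proof.* Let $\gamma=1/(10\mu)$. Consider $z=re^{i\theta}\ne1$ with $|\theta|\le\pi$ and $r\ge e^{-\gamma|\theta|}$. Then $r>1/2$, and
$$|1-z|^2=(1-r)^2+4r\sin^2(\theta/2)\ge(1-r)^2+2\theta^2/\pi^2 .$$
Also $2\mu(1-r^2)\le\frac25|\theta|\le|1-z|$, so Lemma 3.2 applies to $z$.

For $l\ge1$, the closed curve $z(\theta)=\exp(1/l-\gamma|\theta|+i\theta)$, $|\theta|\le\pi$, therefore surrounds the spectrum of $E$. On this curve $|z'(\theta)|\lesssim1$ and
$$|1-z|\gtrsim|\theta|+\big|1/l-\gamma|\theta|\big|\gtrsim|\theta|+1/l .$$
Cauchy's formula gives
$$\|E^l\|\lesssim\mu\int_0^\pi\frac{e^{-\gamma l\theta}}{\theta+1/l}\,d\theta\le\mu\int_0^\infty\frac{e^{-\gamma s}}{1+s}\,ds\lesssim\mu\log(2+\mu).$$

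The mean ergodic theorem for power bounded operators now yields $X=\mathcal N(I-E)\oplus\overline{\mathcal R(I-E)}$. Since $I-E=M^{-1}G$, this is the stated decomposition. By (2.4) and (3.1), the sequence $E^l(I-E)x=M^{-1}F^*W^lFx$ is square summable. Hence $E^l\to0$ strongly on $\mathcal R(I-E)$, and by (3.3) also on its closure. $\square$

## 4. Convergence of the method

For $v\in V$ define
$$\rho(v)=\inf_{c\in\mathcal N}\ \inf_{\sum_iv_i=v+c}\Big(\sum_i\|v_i\|_i^2\Big)^{1/2},\qquad v_i\in V_i .$$
This is finite exactly when $v\in\sum_iV_i+\mathcal N$. Our main result is the following.

**Theorem 4.1.** *Assume (S).*

*(i) Suppose (2.1) has a solution $u$ with $\rho(u-u^0)<\infty$. Then $x^l$ converges in $X$ to the unique solution $x^\infty$ of $Gx=b$ with $Mx\perp\mathcal N(G)$. The iterates $u^l$ converge in the norm of $V$ to a solution $u^\infty$ of (2.1). Furthermore,*

$$\|x^l\|_X\lesssim\mu\log(2+\mu)\,\rho(u-u^0),\qquad |u-u^l|_a^2\le\frac{10\mu^3}{l+1}\,\rho(u-u^0)^2, \tag{4.1}$$

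*and $l\,|u-u^l|_a^2\to0$.*

*(ii) Suppose $\sum_iV_i+\mathcal N$ is dense in $V$. If there is no solution as in (i), then $\|x^l\|_X\to\infty$. If (2.1) has no solution at all, then $\|u^l\|\to\infty$.*

*In particular, when $V=\sum_iV_i+\mathcal N$, the iterates converge in norm if and only if (2.1) is solvable.*

*Proof.* (i) Choose $x\in X$ with $\Phi x-(u-u^0)\in\mathcal N$. Then $Gx=b$, and (2.3) gives $x^l=x-E^lx$. By Lemma 3.3, $x^l\to x^\infty=(I-P)x$. This is the only solution of $Gx=b$ in $M^{-1}(\mathcal N(G)^\perp)$. Since $|\Phi Px|_a=0$, we have $\Phi Px\in\mathcal N$. Therefore $u^\infty=u^0+\Phi x^\infty$ solves (2.1).

We have $|u-u^l|_a=|W^lFx|$. Thus (4.1) follows from (3.2) and (3.3) on taking the infimum over $x$. With $k=\lfloor l/2\rfloor$ we also have $W^lFx=W^{l-k}F(E^kx-Px)$. Another use of (3.2) proves the last assertion.

(ii) Let $Q(v)=a(v,v)-2\langle f,v\rangle$. By (2.2) and (2.3),
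$$Q(u^l)-Q(u^{l+1})=\|x^{l+1}-x^l\|_X^2 .$$
Suppose a subsequence of $u^l$ is bounded. Then the nonincreasing sequence $Q(u^l)$ is bounded below, so $b-Gx^l=M(x^{l+1}-x^l)\to0$. Any weak limit $u$ of the subsequence satisfies (2.1) for $v\in\sum_iV_i+\mathcal N$, and by density for all $v$.

If a subsequence of $x^l$ is bounded, take a weak limit $x$ of it. The same argument gives the solution $u=u^0+\Phi x$, for which $\rho(u-u^0)<\infty$. $\square$

The theorem has content even when $a$ is the inner product of $V$. For exact solvers on subspaces whose sum is dense but not closed, the individual components $x_i^l$ converge exactly when $u-u^0\in\sum_iV_i$.

Errors with $\rho=\infty$ are measured by the functional
$$K(t,v)=\inf_{x\in X}\big(|v-\Phi x|_a+t\|x\|_X\big).$$

**Theorem 4.2.** *Assume (S), and let $u$ solve (2.1). Then*
$$|u-u^l|_a\le(10\mu^3)^{1/2}K(l^{-1/2},u-u^0),\qquad l\ge1 .$$
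*For $0<s<1/2$, we have $|u-u^l|_a=O(l^{-s})$ if and only if $K(t,u-u^0)=O(t^{2s})$ as $t\to0$.*

*Proof.* For any $x\in X$ we have $r^l=W^l(r^0-Fx)+W^lFx$. Lemma 3.1 gives the inequality, and with it one implication.

Conversely, group the corrections in blocks of length $2^n$. By (2.5) and (3.1),
$$\|x^l\|_X\le\sum_{2^n\le l}2^{n/2}|r^{2^n-1}|=O(l^{1/2-s}).$$
Hence $K(l^{-1/2},u-u^0)\le|r^l|+l^{-1/2}\|x^l\|_X=O(l^{-s})$. Finally, $K$ is monotone in $t$. $\square$

The condition on $K(t,\cdot)$ depends neither on the order of the subspaces nor on the solvers, since all norms $\|\cdot\|_i$ allowed by (S) are equivalent.

Lemma 3.3 also shows that the one-sweep constant of [15] determines the number of sweeps needed, up to a factor depending on $\mu$.

**Corollary 4.1.** *Assume (S). Let $E_V$ be the error operator of one sweep on $V$, and write $|E_V|_a^2=1-1/K$. Then*
$$1-|E_V^l|_a^2\lesssim\mu^2\log^2(2+\mu)\,\frac lK .$$

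*Proof.* Let $|v|_a=1$ and $c=M^{-1}F^*Bv$. By (2.4) and (3.1), $1-|E_V^lv|_a^2=\sum_{k<l}\|E^kc\|_X^2$. Apply (3.3), and note that the infimum of $\|c\|_X^2$ over such $v$ is $1/K$. $\square$

For matrices we obtain a bound that involves neither the size nor the condition number.

**Corollary 4.2.** *Let $A=D-L-L^t$ be positive semidefinite, with positive diagonal $D$, strictly lower triangular $L$, and at most $q$ nonzero entries per row. In the norm $(Dv,v)^{1/2}$, the Gauss–Seidel matrix satisfies*
$$\sup_l\big\|(I-(D-L)^{-1}A)^l\big\|\lesssim q\log(2+q).$$

*Proof.* In orthonormal coordinates, $M$ is the lower triangle of $D^{-1/2}AD^{-1/2}$. Its entries have modulus at most one, so $\mu\le q$. $\square$

We now turn to an ill-posed equation $Bu=y$, with data $y^\delta$ satisfying $|y^\delta-y|\le\delta$. Let $u_\delta^l$ and $x_\delta^l$ be the iterates for the right-hand side $(y^\delta,B\,\cdot)_Y$. Fix $\tau>1$, and let $l(\delta)$ be the first $l$ with $|y^\delta-Bu_\delta^l|\le\tau\delta$.

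**Theorem 4.3.** *Assume (S), and let $y=Bu$ with $\rho(u-u^0)<\infty$. Then $l(\delta)$ is finite, and $\|u_\delta^{l(\delta)}-u^\infty\|\to0$ as $\delta\to0$. If also $Mx^\infty=F^*w$ for some $w\in Y$, then*
$$\|x_\delta^{l(\delta)}-x^\infty\|_X\le C_\tau\,(\mu\,\delta\,|w|)^{1/2},$$
*where $C_\tau$ depends only on $\tau$.*

*Proof.* By (2.5) and (3.1), the exact and noisy residuals differ by at most $\delta$, and $\|x_\delta^l-x^l\|_X\le\sqrt l\,\delta$. Since $r^l\to0$, the index $l=l(\delta)$ is finite. It satisfies

$$|r^l|\le(\tau+1)\delta,\qquad (\tau-1)\delta<|r^{l-1}|\quad\text{if }l\ge1 . \tag{4.2}$$

Every sequence $\delta\to0$ has a subsequence along which $l(\delta)$ is constant or tends to infinity. In the first case $r^l=0$, so $x^l=x^\infty$. In the second, $x^l\to x^\infty$, and $\sqrt l\,\delta\to0$ by (4.2) and Theorem 4.1. Convergence follows in both cases.

If $Mx^\infty=F^*w$, then $x^\infty-x^l=E^lx^\infty=M^{-1}F^*W^lw$ and $r^l=W^l(I-W)w$. By (3.1) and (4.2),
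$$\|x^\infty-x^l\|_X^2=|W^lw|^2-|W^{l+1}w|^2\le2|w|\,|r^l|\le2(\tau+1)\delta|w| .$$
By (3.2) and (4.2), $l\delta^2\le5\mu\delta|w|/(\tau-1)$. The triangle inequality completes the proof. $\square$

Take $V=V_1\oplus\dots\oplus V_J$, $B=(B_1,\dots,B_J)$, and gradient steps of fixed sizes $0<\tau_i<2/\|B_i\|^2$. Theorem 4.3 then says that cyclic block coordinate descent is a regularization method for arbitrary bounded operators $B_i$.

## 5. Sharpness of the estimates

Let $\mathcal G_J$ be the class of finite, real, positive semidefinite $J\times J$ block matrices with identity diagonal blocks. For $G\in\mathcal G_J$, take $V=X$ to be Euclidean space and use exact solvers on the blocks. Then $E$ is the block Gauss–Seidel matrix. Write $|x|_G^2=(Gx,x)$ and define
$$\mathcal D_J=\sup\,\sup_l\|E^lx\|,\qquad \mathcal E_J(l)=\sup|E^lx|_G^2,\qquad \mathcal S_J=\sup\sum_{l\ge0}|E^lx|_G^2 .$$
The outer suprema are over $G\in\mathcal G_J$ and $\|x\|=1$.

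**Theorem 5.1.** *For every $J\ge3$,*
$$\mathcal D_J\simeq J\log J,\qquad J^3\lesssim\liminf_{l\to\infty}l\,\mathcal E_J(l)\le\sup_l\,l\,\mathcal E_J(l)\le10J^3,\qquad \mathcal S_J=\infty .$$
*Moreover, there is an infinite-dimensional problem with $J$ exact solvers satisfying (S) for which $E$ is not nonexpansive in any equivalent Hilbert norm on $X$.*

For exact solvers, $W^*$ is a product of $J$ orthogonal projections, and $\|F^*y\|_X^2$ is the sum of the squared distances from $y$ to their ranges. Since $\|W^lF\|=\|F^*(W^*)^l\|$, the quantity $\mathcal E_J(l)/J$ is the worst-case mean residual studied in [6, 23].

The upper bounds follow from Section 3 and $\mu\le J$. For the lower bounds, put
$$\sigma=\cot(\pi/J)\simeq J,\qquad \kappa=(1+\sigma^2)/2 .$$
Call a complex matrix $T=R+iS$, with $R$ and $S$ Hermitian, *admissible* if $R>0$ and $-\sigma R\le S\le\sigma R$. Write $|y|_*^2=(R^{-1}y,y)$.

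**Lemma 5.1.** *Let $T$ be admissible, $y_0\ne0$ and $y(t)=e^{-tT}y_0$. For every $t>0$,*
$$\mathcal D_J\ge\frac{|y(t)|_*}{|y_0|_*},\qquad \liminf_{l\to\infty}l\,\mathcal E_J(l)\ge\frac{\kappa t\,|y(t)|^2}{|y_0|_*^2},\qquad \mathcal S_J\ge\frac{\kappa}{|y_0|_*^2}\int_0^\infty|y(s)|^2ds .$$

*Proof.* We may use complex Hermitian matrices, regarding them as real matrices of twice the size. Let $T$ act on $H$, and let $X=\mathbb C^J\otimes H$. With $\omega=e^{2\pi i/J}$, the vectors $\mathbf 1=(1,\dots,1)^t$ and $\xi_\pm=J^{-1/2}(\omega^{\pm j})_{j=1}^J$ are mutually orthogonal. Define $\Psi:X\to H$ by
$$\Psi^*y=\xi_+\otimes\Psi_+y+\xi_-\otimes\Psi_-y,\qquad \Psi_\pm=\Big(\frac\kappa2\,(R\pm S/\sigma)\Big)^{1/2}.$$
Then $\Psi\Psi^*=\kappa R$. Set
$$G_\varepsilon=\mathbf 1\mathbf 1^t\otimes I+\varepsilon\Psi^*\Psi .$$
Let $M_\varepsilon$ be its block lower triangle, including the diagonal, and let $E_\varepsilon=I-M_\varepsilon^{-1}G_\varepsilon$. The diagonal blocks of $G_\varepsilon$ are $I+O(\varepsilon)$. A block diagonal change of variables therefore puts it in $\mathcal G_J$ and changes norms by a factor $1+O(\varepsilon)$.

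The matrix $M_0$ forms partial sums. Suppressing the factor $H$, we have $M_0e_1=\mathbf 1$. Hence $\Pi:=E_0=I-e_1\mathbf 1^t$ is a projection onto $X_0=\{x:\sum_jx_j=0\}$. Summing a geometric series gives
$$M_0\xi_\pm\in\tfrac12(1\mp i\sigma)\,\xi_\pm+\mathbb C\mathbf 1 .$$
Since $\Pi M_0^{-1}\mathbf 1=0$ and $\Pi\xi_\pm=\xi_\pm$, it follows that $\Pi M_0^{-1}\xi_\pm=\kappa^{-1}(1\pm i\sigma)\xi_\pm$. Consequently
$$\Psi\Pi M_0^{-1}\Psi^*=\tfrac12\sum_\pm(1\pm i\sigma)(R\pm S/\sigma)=T .$$
Thus $Z=\Pi M_0^{-1}\Psi^*\Psi$ satisfies $\Psi Z=T\Psi$.

For $x\in X_0$, let $p_l=\Pi E_\varepsilon^lx$ and $q_l=(I-\Pi)E_\varepsilon^lx$. We have $E_\varepsilon=\Pi+O(\varepsilon)$ and $E_\varepsilon\Pi=\Pi-\varepsilon M_\varepsilon^{-1}\Psi^*\Psi\Pi$. Therefore
$$p_{l+1}=(I-\varepsilon Z)p_l+O(\varepsilon^2\|p_l\|+\varepsilon\|q_l\|),\qquad q_{l+1}=O\big(\varepsilon(\|p_l\|+\|q_l\|)\big).$$
The sum $\|p_l\|+\|q_l\|$ grows by at most a factor $1+O(\varepsilon)$ per step, so it stays bounded for $l\varepsilon\le t$. Then $q_l=O(\varepsilon)$, and the first recursion is Euler's method with local error $O(\varepsilon^2)$. We conclude that
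$$E_\varepsilon^lx=e^{-l\varepsilon Z}x+O(\varepsilon)\qquad\text{uniformly for }l\varepsilon\le t .$$

Take $x=\Psi^*(\kappa R)^{-1}y_0\in X_0$. Then $\|x\|^2=|y_0|_*^2/\kappa$ and $\Psi E_\varepsilon^lx=y(l\varepsilon)+O(\varepsilon)$. Every $x'\in X$ satisfies
$$\|x'\|^2\ge|\Psi x'|_*^2/\kappa,\qquad |x'|_{G_\varepsilon}^2\ge\varepsilon|\Psi x'|^2 .$$
The first two claims follow with $\varepsilon=t/l$ and $l\to\infty$. The third follows from Riemann sums on $[0,t]$, after which we let $t\to\infty$. $\square$

Three examples now complete the proof of Theorem 5.1. The first two use

$$T=(1+\eta)I-A,\qquad \eta=2/\sigma^2,\qquad \|A\|\le1 . \tag{5.1}$$

For $|\lambda|\le1$ we have $|\operatorname{Im}\lambda|\le\sqrt{2(1-\operatorname{Re}\lambda)}\le\frac\sigma2(1+\eta-\operatorname{Re}\lambda)$. Together with $(I-A)(I-A)^*\ge0$ and $(I-A)^*(I-A)\ge0$, this gives

$$\pm S\le\tfrac\sigma2R,\qquad 2R\ge I-AA^*,\qquad 2R\ge I-A^*A . \tag{5.2}$$

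We also use Chebyshev's inequality: a Poisson variable of mean $t$ differs from $t$ by less than $2\sqrt t$ with probability at least $3/4$.

**Example 5.1** (The energy error). Let $t=\sigma^2$ and $N\ge t+2\sqrt t$. Let $A$ be the shift $e_0\mapsto e_1\mapsto\dots\mapsto e_N\mapsto0$, and let $y_0=e_0$. Since $I-AA^*=e_0e_0^*$, (5.2) gives $|y_0|_*^2\le2$. Also
$$y(t)=e^{-2}\sum_{j=0}^Ne^{-t}\frac{t^j}{j!}\,e_j .$$
At most $4\sigma+1$ of these Poisson weights carry mass at least $3/4$. By the Cauchy–Schwarz inequality, $|y(t)|^2\gtrsim1/\sigma$. Lemma 5.1 yields $\liminf_l l\,\mathcal E_J(l)\gtrsim\kappa\sigma\gtrsim J^3$.

**Example 5.2** (The growth of the error). Since $\mathcal D_J\ge1$, we may assume that $J$ is large. Let $n=\lfloor\sigma^2\rfloor$, and consider Fejér's polynomial
$$p(z)=\sum_{j=1}^{n-1}\frac{z^{n-j}-z^{n+j}}j=\sum_{j\ge1}p_jz^j .$$
The classical bound $|\sum_{j<n}j^{-1}\sin j\theta|\le2$ gives $|p|\le4$ on the unit circle. Its partial sums satisfy

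$$s_m:=\sum_{j\le m}p_j\ge\sum_{|m-n|<j<n}\frac1j\ge0 . \tag{5.3}$$

Put $\beta=e^{-4}/4$. Because $(1+\eta)^{2n}\le e^4$, the polynomial $q(z)=\beta p((1+\eta)z)$ is bounded by one on the unit disc.

By the discrete bounded real lemma [25], a real polynomial with this property and with $q(0)=0$ can be written as
$$q(z)=z\,h^*(I-zA)^{-1}g,\qquad\text{where }\begin{pmatrix}A&g\\h^*&0\end{pmatrix}\text{ is a finite matrix of norm at most }1 .$$
Thus $h^*A^{j-1}g=\beta(1+\eta)^jp_j$. Define $T$ by (5.1). Then (5.2) gives $gg^*\le2R$ and $hh^*\le2R$.

For $\nu>0$ and $\alpha=\sigma\sqrt{\nu/8}$, set
$$T_\nu=\begin{pmatrix}T&\alpha h\\-\alpha h^*&\nu\end{pmatrix}.$$
Its Hermitian part is $\operatorname{diag}(R,\nu)$. It is admissible by (5.2) and the inequality
$$2\alpha|h^*y|\,|\xi|\le\tfrac\sigma2\big((Ry,y)+\nu|\xi|^2\big).$$
The initial vector $(g,0)$ has squared $*$-norm at most $2$. The last component $\xi(t)$ of its trajectory satisfies
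$$\frac{\xi(t)}{\sqrt\nu}\longrightarrow\frac\sigma{\sqrt8}\int_0^th^*e^{-sT}g\,ds\qquad(\nu\to0).$$
Lemma 5.1 therefore gives $\mathcal D_J\ge\frac\sigma4\big|\int_0^th^*e^{-sT}g\,ds\big|$.

Choose $t=n/(1+\eta)$, and let $N$ be a Poisson variable of mean $n$. Expanding the exponential,
$$\int_0^th^*e^{-sT}g\,ds=\beta\sum_{j\ge1}p_j\int_0^n\frac{e^{-s}s^{j-1}}{(j-1)!}\,ds=\beta\sum_{j\ge1}p_j\Pr(N\ge j)=\beta\,\mathbb E\,s_N .$$
By (5.3) and Chebyshev's inequality, $\mathbb E\,s_N\ge\frac34(\frac12\log n-\log3)$. Hence $\mathcal D_J\gtrsim J\log J$.

**Example 5.3** (No monotone norm). The mechanism here is that of McIntosh's counterexample to the abstract Kato square root problem [18].

Suppose $\mathcal S_J<\infty$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)>0$ and $\|U\|\le1$. For $|z|\le1/4$, the matrix $T_z=\Lambda^{1/2}(I+zU)\Lambda^{1/2}$ has Hermitian part at least $\frac34\Lambda$. It is admissible because $\sigma>1/3$. By Lemma 5.1,
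$$\int_0^\infty|e^{-tT_z}\Lambda^{1/2}x|^2dt\le C|x|^2,$$
with $C$ independent of $n$, $\Lambda$, $U$ and $z$.

Let $Y_z=\int_0^\infty e^{-t\Lambda}e^{-tT_z}dt$, so that $\Lambda Y_z+Y_zT_z=I$. By the Cauchy–Schwarz inequality, the holomorphic function $\Lambda^{1/2}Y_z\Lambda^{1/2}$ has norm at most $\sqrt C$. Its derivative at $z=0$ therefore has norm at most $4\sqrt C$. Differentiating the equation for $Y_z$ shows that this derivative has entries
$$-\frac12\,\frac{\lambda_k}{\lambda_j+\lambda_k}\,U_{jk}.$$
Take $\lambda_j=s^j$ and let $s\to\infty$. We find that triangular truncation of $n\times n$ matrices is bounded in the operator norm, uniformly in $n$. This is false, since its norm has order $\log n$ [13]. So $\mathcal S_J=\infty$.

Now choose $G_n\in\mathcal G_J$ and unit vectors $x_n$ whose energy sums exceed $n^2$. For $G=\bigoplus_nG_n$, which has norm at most $J$, and $x=(x_n/n)_n$, Lemma 3.1 gives
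$$\sum_{l\ge1}l\,\|E^lx-E^{l-1}x\|^2=\sum_{l\ge0}|E^lx|_G^2=\infty .$$
Le Merdy [16] proved that the left side is finite for every Hilbert space contraction $E$ with $\sup_{|z|>1}|z-1|\,\|(z-E)^{-1}\|<\infty$. By Lemma 3.2, our $E$ satisfies this resolvent condition in every equivalent norm. It is therefore not nonexpansive in any equivalent Hilbert norm. This completes the proof of Theorem 5.1. $\square$

## 6. Multigrid method for degenerate Neumann problems

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a Lipschitz polyhedral domain. Let $\mathcal T_1,\dots,\mathcal T_L$ be nested, shape regular, quasi-uniform triangulations obtained by uniform refinement, with mesh sizes $h_k\simeq2^{-k}$. Let $\mathcal V_k$ be the continuous piecewise linear functions on $\mathcal T_k$, with nodal basis $\{\phi_k^i\}$. We write $\|\cdot\|_0$, $\|\cdot\|_1$ and $|\cdot|_1$ for the $L^2$ norm, the $H^1$ norm and the $H^1$ seminorm. Constants may now depend on $\Omega$ and the mesh regularity.

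Consider
$$a(v,w)=\int_\Omega\alpha\nabla v\cdot\nabla w\,dx,\qquad 0\le\alpha(x)\le I,$$
where $\alpha$ is any measurable symmetric matrix field. No lower ellipticity bound is imposed. For example, $\alpha=\chi_\omega I$ gives the unfitted Neumann problem on an arbitrary open set $\omega\subset\Omega$. Let $\langle f,\cdot\rangle=a(u,\cdot)$, where $u\in H^1(\Omega)$, or only $u\in H^1(\omega)$ in this example.

Apply Algorithm 2.1 on $V=\mathcal V_L$ with the subspaces $\operatorname{span}\{\phi_k^i\}$. The levels are visited from coarse to fine, with any fixed order within each level. On each subspace use the form $m(v,w)=\int_\Omega\nabla v\cdot\nabla w\,dx$. This is a multigrid cycle with one damped Gauss–Seidel sweep per level. For $\alpha=I$ it is the method analyzed in [15].

Assumption (S) holds, and the squared local norms lie between $|\cdot|_1^2$ and $2|\cdot|_1^2$. If $v_k\in\mathcal V_k$ is the sum of the components of $x\in X$ on level $k$, then $\|x\|_X^2\simeq\sum_kh_k^{-2}\|v_k\|_0^2$. The multilevel norm equivalence (see [3]) thus reads

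$$\|v\|_1\simeq\inf_{\Phi x=v}\|x\|_X\qquad\forall v\in\mathcal V_L . \tag{6.1}$$

**Lemma 6.1.** *For this method $\mu\lesssim1$, independently of $L$ and $\alpha$.*

The proof is in Appendix A.

**Theorem 6.1.** *The multigrid iterates converge to a discrete solution. For every $v\in\mathcal V_L$ and $l\ge1$,*

$$|u-u^l|_a\le|u-v|_a+Cl^{-1/2}\|v-u^0\|_1, \tag{6.2}$$

$$\|u^l-v\|_1\le C\big(\|v-u^0\|_1+l^{1/2}|u-v|_a\big), \tag{6.3}$$

*where $C$ is independent of the mesh size, the number of levels and the coefficient $\alpha$.*

*Proof.* Take $Y=L^2(\Omega)^d$, $B=\alpha^{1/2}\nabla$ and $y=\alpha^{1/2}\nabla u$. The discrete problem is a finite-dimensional least squares problem, so it is solvable. Theorem 4.1 gives convergence.

By (6.1), there is $x$ with $\Phi x=v-u^0$ and $\|x\|_X\lesssim\|v-u^0\|_1$. Then $r^0=(y-Bv)+Fx$. By (2.4) and (2.5),
$$r^l=W^l(y-Bv)+W^lFx,\qquad x^l-x=-E^lx+\sum_{k<l}M^{-1}F^*W^k(y-Bv).$$
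The estimates follow from Lemmas 3.1, 3.3 and 6.1 and from (6.1). $\square$

If $u\in\mathcal V_L$, the choice $v=u$ shows that the iterates stay uniformly bounded in $H^1(\Omega)$, including where $\alpha$ vanishes.

**Remark 6.1.** For undamped Gauss–Seidel smoothing, omit the basis functions of zero energy and take $m=a$. Bounded overlap on each level bounds each of the $L\times L$ level blocks of $M$ by a constant, so $\mu\lesssim L$. The same proof gives (6.2) with $CL^{3/2}$ in place of $C$, still uniformly in $\alpha$.

## 7. Concluding remarks

For a fixed sweep with solvers satisfying (S) and $V=\sum_iV_i+\mathcal N$, solvability alone implies norm convergence. The single number $\mu$ controls both the growth of the error and the decay of its energy. For exact solvers the resulting dependence on $J$ is optimal.

The argument uses linearity and a fixed order, and it does not cover orders that change from sweep to sweep. The examples of Section 5 use large blocks, so they do not determine the worst case for scalar $n\times n$ matrices. We also do not know whether the factor $L^{3/2}$ in Remark 6.1 can be removed.

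## Appendix A. Proof of Lemma 6.1

Let $x,x'\in X$ have level sums $v_k,v_k'$. The terms of $(Mx,x')_X$ within a single level are bounded by $C\|x\|_X\|x'\|_X$ in total, by bounded overlap. It remains to estimate $\sum_{j<k}a(v_j,v_k')$. Since $\alpha$ is bounded, it suffices to prove

$$\Big\|\sum_{j<k}g_jg_k'\Big\|_{L^1}\lesssim\|x\|_X\|x'\|_X, \tag{A.1}$$

where $g_j$ and $g_k'$ are fixed partial derivatives of $v_j$ and $v_k'$. We reduce this to the standard estimate for a martingale paraproduct.

Let $\mathbb E_p$ denote averaging over the elements of $\mathcal T_p$. Set $\mathbb E_0=0$ and $\Delta_p=\mathbb E_p-\mathbb E_{p-1}$. For $p\le k$ and $\tau\in\mathcal T_p$, the divergence theorem and an inverse trace inequality give
$$\Big|\int_\tau g_k\Big|\le\int_{\partial\tau}|v_k|\lesssim h_p^{(d-1)/2}h_k^{-1/2}\|v_k\|_{L^2(\tau)} .$$
Hence $\|\Delta_pg_k\|_0^2\le\|\mathbb E_pg_k\|_0^2\lesssim2^{p-k}h_k^{-2}\|v_k\|_0^2$.

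Since $g_k$ is constant on the elements of $\mathcal T_k$, we have $g_k=\sum_{p\le k}\Delta_pg_k$. For integers $m,n\ge0$, put $d_p=\Delta_pg_{p+m}$ and $d_q'=\Delta_qg_{q+n}'$, with terms out of range equal to zero. These are martingale differences, and
$$D^2:=\sum_p\|d_p\|_0^2\lesssim2^{-m}\|x\|_X^2,\qquad D'^2:=\sum_q\|d_q'\|_0^2\lesssim2^{-n}\|x'\|_X^2 .$$
The function in (A.1) is the sum over $m,n$ of $\sum_{p+m<q+n}d_pd_q'$.

Let $f_q=\sum_{p<q}d_p$. The functions $f_qd_q'$ are again martingale differences. Davis's inequality [5] bounds the $L^1$ norm of a martingale by a constant times that of its square function. Together with Doob's $L^2$ maximal inequality, it gives
$$\Big\|\sum_{p<q}d_pd_q'\Big\|_{L^1}\lesssim\Big\|\max_q|f_q|\,\Big(\sum_q|d_q'|^2\Big)^{1/2}\Big\|_{L^1}\lesssim DD' .$$

The index sets $\{p<q\}$ and $\{p+m<q+n\}$ differ by $|m-n|$ diagonals. By the Cauchy–Schwarz inequality, each diagonal contributes at most $DD'$. Since $\sum_{m,n}(1+|m-n|)2^{-(m+n)/2}<\infty$, (A.1) follows. $\square$
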